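# Minimax estimation of the diffusion coefficient through hitting times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A diffusion with unknown time dependent coefficient $\sigma$ is monitored on a clock with $N$ ticks and is recorded, without noise, $m\le N$ times. Each record is triggered when $(t,X_t)$ enters a set chosen by the statistician from the earlier records. We assume that $\sigma^2$ lies between known positive bounds and in a ball of $B^s_{q,\lambda}$ with $s>1/q$, and that the drift satisfies an exponential moment condition. For $L^p$-loss with $p\le q$, we prove that the minimax rate over all such designs is
$$\big(m\log(eN/m)\big)^{-s/(2s+1)}+m^{-s}.$$
Deterministic designs cannot beat $m^{-s/(2s+1)}$, whereas continuously monitored hitting times attain $m^{-s}$. The lower bound rests on an inequality between Fisher information and entropy production. The upper bound uses Weierstrass-type barriers. We also exhibit a fixed curve whose first passage time determines, by an explicit formula, the volatility at that time of any continuous Itô process with positive Hölder volatility and square integrable drift.

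*Keywords:* Minimax estimation; Diffusion processes; Hitting times; Optimal design; Entropy production; Besov spaces

## 1. Introduction

### 1.1. Choosing the observation times

Consider the model
$$dX_t=b_t(X_\cdot)\,dt+\sigma(t)\,dW_t,\qquad X_0=x_0,\quad 0\le t\le1,\tag{1.1}$$
where the function $\sigma$ and the nonanticipative drift $b$ are unknown. Following Genon-Catalot, Laredo and Picard (1992), Hoffmann (1997) studied the estimation of $\sigma^2$, of smoothness $s$, from $m$ values of $X$. He obtained the rate $m^{-s/(2s+1)}$ for many irregular samplings, and showed that no deterministic choice of times improves it.

It is natural to let the path choose the times. Jacod (1993) and Genon-Catalot and Jacod (1994) optimized, in parametric models, over schemes in which each time is a function of the previous observations. Cho and Frees (1988), Fukasawa (2010) and Fukasawa and Rosenbaum (2012) recorded the path when it reaches prescribed levels. In these works the design changes the asymptotic variance but not the rate.

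For unrestricted stopping times the design problem degenerates, since such a time can compute the quadratic variation and write it in its own digits. We therefore consider all triggers that *remember nothing of the unrecorded path*. These are the hitting times of space-time sets, where the sets may depend on all earlier records. The class contains the schemes just mentioned. We determine the best rate that it allows.

### 1.2. Guidelines

There are two results.

- On a clock with $N$ ticks, $m$ optimally chosen hitting times are worth $m\log(eN/m)$ ordinary observations, until the rate saturates at $m^{-s}$ (Theorem 1, under A0–A2 below). The bounds match up to constants for all $1\le m\le N\le\infty$.
- In continuous time, one passage time through a suitable $\frac12$-Hölder curve reveals the current volatility exactly (Theorem 2). The volatility must be positive and Hölder continuous, but it may be random and dependent on $W$.

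The gain comes from the fine structure of the law of the passage time. If a barrier oscillates with amplitude proportional to $r$ and period proportional to $r^2$, it is hit more often while it descends. The size of this effect depends on $\sigma$ but not on $r$. Superposing $K$ such oscillations makes one passage time as informative as $K$ observations.

The closest earlier work is in potential theory. Kaufman and Wu (1980, 1988) discovered that caloric measure on a $\frac12$-Hölder curve can be singular, and Bousch and Heurteaux (2000) studied it on Weierstrass-type graphs. See also Benjamini and Shamov (2016). The idea of using such curves comes from this literature, and we claim no novelty for singularity itself. The summation in Theorem 2 is modelled on the way Riesz products are distinguished (Peyrière, 1975). Our estimator uses martingale estimating functions, in the spirit of Bibby and Sørensen (1995).

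For the lower bound we must control the information in the hitting time of an arbitrary Borel set. We do so with de Bruijn's identity (Stam, 1959; Barron, 1986). Entropy balances of a similar kind occur in filtering (Mitter and Newton, 2005). Barnes and Özgür (2021) bound Fisher information by mutual information for sub-Gaussian scores, but in our problem the mutual information between the path and the records is infinite. To our knowledge, the information inequality of Proposition 1, the rate of Theorem 1 and the formula of Theorem 2 are new.

### 1.3. Contents

Section 2 gives the assumptions and defines hitting schemes. Section 3 states the results and constructs the design and the estimator. Section 4 contains the proofs, apart from two lemmas proved in the appendix.

## 2. Statistical model

### 2.1. Basic assumptions

We write $f=\sigma^2$. Fix $1\le p\le q\le\infty$ with $p<\infty$, and fix $s>1/q$, $1\le\lambda\le\infty$ and $0<\theta_-<\theta_+$.

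**A0.** Equation (1.1) has a continuous solution, unique in law, and $x_0$ is known. The law is denoted by $P_{f,b}$.

**A1.** The function $f$ belongs to
$$V=\{f:\ \theta_-\le f\le\theta_+,\ \|f\|_{B^s_{q,\lambda}([0,1])}\le M\}.$$
We assume that some constant function $\theta_0\in(\theta_-,\theta_+)$ has norm less than $M$.

**A2.** For given $\nu>0$ and $M'\ge1$,
$$E_{f,b}\exp\Big(\nu\int_0^1 b_t^2(X_\cdot)/f(t)\,dt\Big)\le M'.$$

Condition A2 is that of Hoffmann (1997). Let $\mathcal H$ be the set of pairs $(f,b)$ satisfying A0–A2. The letters $c,C$ denote positive constants that may depend on the parameters above, but never on $m$, $N$ or the design. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $\|\cdot\|_p$ for the norm of $L^p([0,1])$, and $\|\xi\|_{(\gamma)}=(E|\xi|^\gamma)^{1/\gamma}$.

### 2.2. Sampling schemes

The *clock* is $\mathbb T_N=\{k/N:0\le k\le N\}$ for an integer $N$, and $\mathbb T_\infty=[0,1]$.

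A *hitting scheme* with $m$ records is given by Borel sets $A_1,\dots,A_m$. Put $\tau_0=0$, $O_i=(\tau_j,X_{\tau_j})_{j\le i}$ and
$$\tau_i=1\wedge\inf\{t\in\mathbb T_N:\ t>\tau_{i-1},\ (O_{i-1},t,X_t)\in A_i\}.\tag{2.1}$$
The statistician observes $O_m$ and nothing else. For $N=\infty$, the $\tau_i$ are measurable for the completed $\sigma$-field by the début theorem.

Define
$$\mathcal R_{m,N}=\inf_{A_1,\dots,A_m}\ \inf_{\hat f}\ \sup_{(f,b)\in\mathcal H}E_{f,b}\|\hat f(O_m)-f\|_p^p$$
and
$$\varepsilon_{m,N}=\big(m\log(eN/m)\big)^{-s/(2s+1)}+m^{-s},$$
where the first term is zero if $N=\infty$.

One may also let the sets depend on an independent random seed. Our lower bounds use priors that do not depend on the scheme, so they remain valid by conditioning on the seed.

## 3. Main results

### 3.1. Lower bounds

For $b=0$ and $N<\infty$, the law of the records depends only on the numbers $v_k=N\int_{(k-1)/N}^{k/N}f$, $1\le k\le N$.

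**Proposition 1.** *Let $b=0$ and $m\le N<\infty$. For every hitting scheme and every $v\in[\theta_-,\theta_+]^N$ there are numbers $e_k(v)\ge0$, measurable in $v$, with*
$$\sum_{k=1}^Ne_k\le\tfrac32\,m\log(N/m)+Cm,\tag{3.1}$$
*such that for every bounded function $\Phi$ of the records and every $\eta\in\mathbb R^N$,*
$$\Big(\sum_k\eta_kv_k\,\frac{\partial}{\partial v_k}E\Phi\Big)^2\le\frac12\operatorname{Var}(\Phi)\sum_k\eta_k^2e_k.\tag{3.2}$$

This is the Cramér–Rao form of a bound on Fisher information. For constant $\sigma$, it says that the information on $\log\sigma^2$ is at most $\frac34m\log(N/m)+Cm$, whatever the sets $A_i$.

**Proposition 2.** *Under A0–A2, $\mathcal R_{m,N}\ge c\,\varepsilon_{m,N}^p$ for all $1\le m\le N\le\infty$.*

### 3.2. Upper bounds

*Construction of the design and the estimator.* Let $N<\infty$ and let $m$ exceed a suitable constant. The construction uses constants $a\in(0,\frac14]$ and $\eta_0>0$, and integers $\Lambda\ge12$, $K_0$, $L_0$. They are fixed in Section 4.3.

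**1. The barrier.** Let $K$ be the largest integer with $\Lambda^{12K}\le N/m$, and suppose first that $K\ge K_0$. Put $r_k=\Lambda^k$, $d=\Lambda^{2K}$, $T=\Lambda^{6K}$ and
$$g(t)=d+a\sum_{k=K+1}^{2K}r_k\cos(t/r_k^2),\qquad t\ge0.$$
Since $\sum_kr_k\min(2,h/r_k^2)\le4\sqrt h$ for $h>0$, we have
$$d/2\le g\le2d,\qquad|g(t)-g(t')|\le4a|t-t'|^{1/2}.\tag{3.3}$$

**2. The records.** Let $m'=\lfloor m/2\rfloor$ and $t_i=\lfloor iN/m'\rfloor/N$. The intervals $[t_i,t_{i+1}]$, $0\le i<m'$, are called *blocks*. Their lengths lie between $1/(2m')$ and $2/m'$, and exceed $T/N$. In block $i$, set
$$Y_t=\sqrt N\,(X_{t_i+t/N}-X_{t_i}),\qquad\tau=T\wedge\min\{n\in\mathbb N:Y_n\ge g(n)\}.$$
Record $X$ at $t_i$ and at $t_i+\tau/N$. This is a hitting scheme with at most $m$ records. Call the block *good* if
$$0\le Y_\tau-g(\tau)\le a\Lambda^K.$$
Whether a block is good can be read from the records.

**3. The estimating functions.** Fix a real $w\in C_c^\infty((1,2))$ such that
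$$\int z^jw(z)\,dz=0\quad(0\le j\le3),\qquad\int e^{-(1-\mathrm i)\sqrt j\,z}\,w(z)\,dz=2\quad(j=1,2).\tag{3.4}$$
Such a $w$ exists, because these are eight real conditions against functions that are linearly independent on $(1,2)$. Put $w_v=w*\varphi_v$ and $w_0=w$. Define
$$U_k(\beta;t,y)=\frac1{r_k^2}\sum_{n\in\mathbb Z,\ n\ge t}\cos\Big(\frac n{r_k^2}\Big)\,w_{(n-t)/r_k^2}\Big(\beta\,\frac{y-g(n)}{r_k}\Big),\qquad U=\sum_{k=K+1}^{2K}U_k.$$
The estimating function of block $i$ is
$$\psi_i(\theta)=K^{-1}\big[U(\theta^{-1/2};0,0)-U(\theta^{-1/2};\tau,Y_\tau)\big],\qquad\theta_-\le\theta\le\theta_+.$$
We extend it continuously to $\mathbb R$ with slope 1.

If instead $K<K_0$, then $N/m$ is bounded. In that case we reset $K=T=\tau=1$, put $\psi_i(\theta)=\theta-Y_1^2$, and call every block good. In both cases,
$$K\asymp\log(eN/m),\qquad T^2\le N/m.\tag{3.5}$$

**4. Smoothing.** Let $\ell=\lfloor s\rfloor$ and $L=\max\big(L_0,\lceil m(mK)^{-1/(2s+1)}\rceil\big)$. For large $m$ we have $L\le m'$. Partition $[0,1]$ into *windows* $J$, each made of $L_J\in[L,2L)$ consecutive blocks. We write $i\in J$ if block $i$ lies in $J$.

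Call a window good if at most $\eta_0L_J$ of its blocks are not good. On a good window there is, as we shall see, a unique polynomial $\hat P$ of degree at most $\ell$ with
$$\sum_{i\in J}\psi_i(\hat P(t_i))\,t_i^j=0,\qquad0\le j\le\ell.\tag{3.6}$$
On such a window, let $\hat f$ be $\hat P$ truncated to $[\theta_-,\theta_+]$. On the other windows, let $\hat f=\theta_-$.

**Proposition 3.** *Under A0–A2, this scheme and this estimator satisfy*
$$\sup_{(f,b)\in\mathcal H}E_{f,b}\|\hat f-f\|_p^p\le C\varepsilon_{m,N}^p.$$

For bounded $m$, a constant estimator satisfies the same bound. For $N=\infty$, use the construction on a clock with $m\lceil\exp(m^{2s})\rceil$ ticks. Together with Proposition 2, this gives the main result.

**Theorem 1.** *Assume A0–A2, with $1\le p\le q\le\infty$, $p<\infty$ and $s>1/q$. For all $1\le m\le N\le\infty$ with $m$ finite,*
$$\mathcal R_{m,N}^{1/p}\asymp\big(m\log(eN/m)\big)^{-s/(2s+1)}+m^{-s}.$$

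As $m\to\infty$, hitting times therefore beat the classical rate exactly when $N/m\to\infty$.

| Number of ticks | Minimax rate |
|---|---|
| $N\asymp m$ | $m^{-s/(2s+1)}$ |
| $N\asymp m^\alpha$, $\alpha>1$ | $(m\log m)^{-s/(2s+1)}$ |
| $\log N\asymp m^\alpha$, $0<\alpha<2s$ | $m^{-(1+\alpha)s/(2s+1)}$ |
| $\log N\ge m^{2s}$, or $N=\infty$ | $m^{-s}$ |

The estimator uses the knowledge of $s$ and $\theta_\pm$. We have not tried to make the constants practical.

### 3.3. A single observation

Fix $c_*\ge x_0$ and consider the curve
$$G(t)=c_*+\sum_{k\ge1}k^{-1/3}\,2^{-k^2}\cos\big(4^{k^2}t\big).$$
It is $\frac12$-Hölder, by the computation that gave (3.3). Assumptions A0–A2 are not needed in the next statement.

**Theorem 2.** *Let $X_t=x_0+\int_0^tb_u\,du+\int_0^t\sigma_u\,dW_u$, $0\le t\le1$, on a filtered space satisfying the usual conditions. Assume that $b$ is progressively measurable with $\int_0^1b_u^2\,du<\infty$ a.s. Assume that $\sigma$ is adapted and strictly positive, and that its paths are Hölder continuous of some, possibly random, order. Let $\tau=\inf\{t:X_t\ge G(t)\}$. Then, almost surely on $\{\tau\le1\}$,*
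$$\lim_{n\to\infty}\ n^{-2/3}\sum_{k=1}^n\sin\big(4^{k^2}\tau\big)=\frac3{4\sigma_\tau}.$$

**Remark.** No curve that starts above $x_0$ and is Hölder of order greater than $\frac12$ allows exact recovery, even of a constant $\sigma$. For such a curve the Brownian passage time has a density (Lee, 2016), and uncountably many nonzero absolutely continuous measures cannot be carried by disjoint sets.

## 4. Proofs

### 4.1. Proof of Proposition 1

For a nonnegative function $\rho$, put $H(\rho)=-\int\rho\log\rho$. For a random variable, $H$ denotes the entropy of its density. The following lemma is proved in the appendix.

**Lemma 1.** *Let $Y$ have a bounded density and finite variance, let $Z\sim\mathcal N(0,1)$ be independent of $Y$, and put $Y'=Y+\sqrt vZ$ with $v>0$. For every bounded Borel function $u$,*
$$\big(E[u(Y')(Z^2-1)]\big)^2\le2\,\big(H(Y')-H(Y)\big)\,E\operatorname{Var}(u(Y')\mid Y).$$

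• *Information in one tick.* In this proof, time is counted in ticks and $Y_k=\sqrt NX_{k/N}$. Thus $Y_k=Y_{k-1}+\sqrt{v_k}Z_k$ with independent standard normal $Z_k$. Let $\mathcal F_k=\sigma(Y_0,\dots,Y_k)$, and let $\mathcal G_k\subset\mathcal F_k$ be generated by the list of records made up to tick $k$.

Put $\Delta_k=E[\Phi\mid\mathcal F_k]-E[\Phi\mid\mathcal F_{k-1}]$. Differentiating the Gaussian density of $(Y_1,\dots,Y_N)$ gives
$$v_k\,\partial_{v_k}E\Phi=\tfrac12E[\Phi(Z_k^2-1)]=\tfrac12E[\Delta_k(Z_k^2-1)].\tag{4.1}$$
By (2.1), $\Phi$ is a function of the records made up to tick $k-1$ and of $(Y_k,\dots,Y_N)$. Hence $E[\Phi\mid\mathcal F_k]=u_k(Y_k)$, where the bounded random function $u_k$ is $\mathcal G_{k-1}$-measurable. This step uses the absence of memory.

Define a $\mathcal G_{k-1}$-measurable variable $\epsilon_k\ge0$ as follows:

1. $\epsilon_k=0$ if $\tau_m\le k-1$;
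2. $\epsilon_k=1$ if $k-1=\tau_i$ for some $0\le i<m$;
3. otherwise, $\epsilon_k$ is the entropy of the conditional law of $Y_k$ given $\mathcal G_{k-1}$, minus that of the conditional law of $Y_{k-1}$ given $\mathcal G_{k-1}$.

Then
$$\big(E[\Delta_k(Z_k^2-1)\mid\mathcal G_{k-1}]\big)^2\le2\epsilon_k\,E[\Delta_k^2\mid\mathcal G_{k-1}].$$
In case 1, $\Delta_k=0$. In case 2, this is the Cauchy–Schwarz inequality. In case 3, it is Lemma 1 applied conditionally; the conditional density of $Y_{k-1}$ is described below and satisfies its hypotheses.

Put $e_k=E\epsilon_k$. By (4.1), $|v_k\partial_{v_k}E\Phi|\le(\frac12e_kE\Delta_k^2)^{1/2}$. Since $\sum_kE\Delta_k^2=\operatorname{Var}\Phi$, inequality (3.2) follows.

• *Total entropy production.* Fix $i\le m$ and condition on $O_{i-1}$, with $\tau_{i-1}=n<N$. For $k>n$, let $\rho_k$, $\rho_k^0$ and $\rho_k^1$ be the subprobability densities of $Y_k-Y_n$ on the events $\{\tau_i\ge k\}$, $\{\tau_i=k\}$ and $\{\tau_i>k\}$. They are dominated by a Gaussian density, so their entropies are finite.

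By (2.1), $\rho_k^0$ and $\rho_k^1$ are the restrictions of $\rho_k$ to complementary sets. Hence
$$H(\rho_k)=H(\rho_k^0)+H(\rho_k^1).$$
Let $k\ge n+2$. On $\{\tau_i\ge k\}$, the two conditional laws defining $\epsilon_k$ are, up to translation, the normalizations of $\rho_k$ and $\rho_{k-1}^1$. These two functions have the same mass. Therefore
$$E[\epsilon_k1_{\tau_i\ge k}\mid O_{i-1}]=H(\rho_k)-H(\rho^1_{k-1})=H(\rho_k)-H(\rho_{k-1})+H(\rho_{k-1}^0).$$
Summing over $k$ and using $\rho_N=\rho_N^0$, we obtain
$$E\Big[\sum_{k=n+1}^{\tau_i}\epsilon_k\ \Big|\ O_{i-1}\Big]=1-H(\rho_{n+1})+\sum_{k>n}H(\rho_k^0).\tag{4.2}$$

Here $H(\rho_{n+1})=\frac12\log(2\pi ev_{n+1})\ge-C$. The last sum in (4.2) is the entropy of the pair $(\tau_i,Y_{\tau_i}-Y_n)$. Put $D=N/m\ge1$, and apply Gibbs' inequality with the subprobability density $(k,y)\mapsto D^{-1}e^{-(k-n)/D}\varphi_D(y)$. This gives
$$\sum_{k>n}H(\rho_k^0)\le\tfrac32\log D+C+D^{-1}E\big[\tau_i-n+\tfrac12(Y_{\tau_i}-Y_n)^2\mid O_{i-1}\big].$$
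By optional stopping, the last expectation is at most $CE[\tau_i-\tau_{i-1}\mid O_{i-1}]$. Take expectations and sum over $i$. Since $\sum_i(\tau_i-\tau_{i-1})\le N=mD$, we obtain (3.1). ∎

### 4.2. Proof of Proposition 2

• *A cube in $V$.* Take $b=0$. Fix a nonzero $\chi\in C_c^\infty((0,1))$ with $\int\chi=0$. For an integer $n\ge1$ and $\vartheta\in[-1,1]^n$, put
$$f_\vartheta(t)=\theta_0+n^{-s}\sum_{l=1}^n\vartheta_l\,\chi(nt-l+1).$$
The modulus of smoothness of order $\ell+1$ of $f_\vartheta$ at step $h$ is at most $C_\chi n^{-s}\min(1,nh)^{\ell+1}$. After multiplying $\chi$ by a small constant, we therefore have $f_\vartheta\in V$ for all $n$ and $\vartheta$.

Given an estimator $\hat f$, let $\hat\vartheta_l$ be $n^{s+1}\int\hat f(t)\chi(nt-l+1)\,dt\big/\!\int\chi^2$, truncated to $[-1,1]$. Then
$$\|\hat f-f_\vartheta\|_p\ge\|\hat f-f_\vartheta\|_1\ge cn^{-s-1}\sum_l|\hat\vartheta_l-\vartheta_l|.$$
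To prove $\mathcal R_{m,N}\ge cn^{-sp}$, it is thus enough to find a prior on $\vartheta$ whose joint expectation $\bar E$ satisfies
$$\sum_l\bar E|\hat\vartheta_l-\vartheta_l|\ge cn.\tag{4.3}$$

• *The first term.* Let $N<\infty$ and $n=\lceil(m\log(eN/m))^{1/(2s+1)}\rceil$. Put $\eta_{kl}=v_k^{-1}\partial v_k/\partial\vartheta_l$ and $I_l=\frac12\sum_k\eta_{kl}^2e_k$. The bumps have disjoint supports, so $\sum_l|\eta_{kl}|\le Cn^{-s}$ for every $k$. Proposition 1 gives
$$\sum_lI_l(\vartheta)\le Cn^{-2s}m\log(eN/m)\le Cn,\qquad\big(\partial_{\vartheta_l}E_\vartheta\hat\vartheta_l\big)^2\le I_l(\vartheta)\,E_\vartheta(\hat\vartheta_l-\vartheta_l)^2.$$

We now argue as for the van Trees inequality (Gill and Levit, 1995), with the prior density $\varpi(\vartheta)=\prod_l\cos^2(\pi\vartheta_l/2)$. Integration by parts and the Cauchy–Schwarz inequality yield
$$1=\int\varpi\,\partial_{\vartheta_l}E_\vartheta\hat\vartheta_l+\int(\partial_{\vartheta_l}\varpi)\,E_\vartheta(\hat\vartheta_l-\vartheta_l)\le\big((\bar EI_l)^{1/2}+\pi\big)\big(\bar E(\hat\vartheta_l-\vartheta_l)^2\big)^{1/2}.$$
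At least half of the indices satisfy $\bar EI_l\le2C$. For these, $\bar E|\hat\vartheta_l-\vartheta_l|\ge\frac12\bar E(\hat\vartheta_l-\vartheta_l)^2\ge c$. This proves (4.3).

• *The second term.* Let $N\le\infty$ and $n=8m$, and take the uniform prior on $\{-1,1\}^n$. Let $p_l(\vartheta)$ be the probability that one of $\tau_1,\dots,\tau_m$ lies in the closed cell $J_l=[(l-1)/n,l/n]$. A point lies in at most two cells, so $\sum_lp_l(\vartheta)\le2m$.

Let $\vartheta'$ be obtained from $\vartheta$ by changing the sign of $\vartheta_l$. With a single Brownian motion $B$, put
$$X_t=x_0+B\Big(\int_0^tf_\vartheta\Big),\qquad X'_t=x_0+B\Big(\int_0^tf_{\vartheta'}\Big).$$
Since $\int\chi=0$, these paths coincide outside $J_l$.

Suppose that neither path has a record in $J_l$. We claim that all their records agree. Indeed, if the first $i-1$ records agree, both paths use the same set for the next one. If $\tau_i$ or $\tau_i'$ precedes $J_l$, the two times are equal because the paths agree before $J_l$. Otherwise both times follow $J_l$, and they are equal because the paths agree after $J_l$.

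The total variation distance between the two laws of $O_m$ is therefore at most $p_l(\vartheta)+p_l(\vartheta')$. Hence
$$E_\vartheta|\hat\vartheta_l-\vartheta_l|+E_{\vartheta'}|\hat\vartheta_l-\vartheta_l'|\ge2\big(1-p_l(\vartheta)-p_l(\vartheta')\big).$$
Average over $\vartheta$ and sum over $l$, as in Assouad's lemma. The left side of (4.3) is then at least $n-4m=n/2$. ∎

### 4.3. Proof of Proposition 3

• *Removing the drift.* Under A2, $P_{f,b}\ll P_{f,0}$, and there is $\gamma'>1$ such that $dP_{f,b}/dP_{f,0}$ is bounded in $L^{\gamma'}(P_{f,0})$, uniformly on $\mathcal H$ (Hoffmann, 1997, Lemma 2). By Hölder's inequality, it suffices to prove that for $b=0$ and every $\gamma\ge\max(p,2)$,
$$\big\|\,\|\hat f-f\|_p\big\|_{(\gamma)}\le C_\gamma\,\varepsilon_{m,N}.\tag{4.4}$$
From now on $b=0$, so the processes $Y$ of different blocks are independent. Let $\omega_i$ be the oscillation of $f$ on $[t_i,t_i+T/N]$.

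**Lemma 2.** *One can choose $a$, $\Lambda$ and $0<c_0\le1\le C_0$, depending only on $\theta_\pm$ and $w$, such that the following holds for all large $K_0$.*

(i) *$\psi_i$ is $C_0$-Lipschitz. If block $i$ is good, then $\psi_i'\ge c_0$ almost everywhere.*

(ii) *Block $i$ fails to be good with probability at most $C\Lambda^{-K}$, where $C$ does not depend on $K_0$.*

(iii) *$\psi_i(f(t_i))=\xi_i+\zeta_i$, where the $\xi_i$ are independent and centered, and for every $\gamma\ge2$,*
$$\|\xi_i\|_{(\gamma)}\le C_\gamma K^{-1/2},\qquad\|\zeta_i\|_{(\gamma)}\le C_\gamma\omega_i.$$

**Proof.** When $\psi_i(\theta)=\theta-Y_1^2$ this is immediate, with $\xi_i=EY_1^2-Y_1^2$. So let $K\ge K_0$.

The process $Y$ is a Gaussian martingale with variance rate $\tilde f(t)=f(t_i+t/N)$ on $[0,T]$. For the proof we continue it after $T$ with rate $\theta_-$. The parameter $\beta$ ranges over $[\theta_+^{-1/2},\theta_-^{-1/2}]$. In Steps 1 and 2 the constants do not depend on $a$ or $\Lambda$.

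*Step 1: bounds on $U_k$.* For $0\le l\le3$ and $v\ge0$,
$$|w_v^{(l)}(y)|\le C(1+\sqrt v+|y|)^{-5-l}.\tag{4.5}$$
For $v\le1$ this follows from Gaussian tails. For $v\ge1$, the moment conditions in (3.4) allow us to write $w=\Omega^{(4)}$ with $\Omega\in C_c^\infty((1,2))$. Then $w_v^{(l)}=\Omega*\varphi_v^{(4+l)}$, and we use $|\varphi_v^{(j)}(y)|\le C(\sqrt v+|y|)^{-j-1}$.

In the sum defining $U_k(\beta;t,y)$, write
$$v=(n-t)/r_k^2,\qquad\Delta=(y-g(n))/r_k,\qquad D_k=|y-g(t)|/r_k.$$
By (3.3), $D_k\le|\Delta|+\sqrt v$. Thus $1+\sqrt v+\beta|\Delta|\ge c(1+\sqrt v+D_k)$. Comparing the sum over $n$ with an integral in $v$, we get from (4.5)
$$|\partial_y^lU_k|\le Cr_k^{-l}(1+D_k)^{-3-l}\quad(0\le l\le2),\qquad|\partial_\beta U_k|\le C(1+D_k)^{-3}.\tag{4.6}$$
The same bounds justify termwise differentiation. They show that $\psi_i$ is $C_0$-Lipschitz. Since $g(0)\ge d=r_{2K}$, they also give $|\partial_\beta U(\beta;0,0)|\le C$.

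*Step 2: the slope on a good block.* Take $(t,y)=(\tau,Y_\tau)$ and put $u=\tau/r_k^2$. Then
$$\partial_\beta U_k=r_k^{-2}\sum_{n\ge\tau}\cos(u+v)\,w_v'(\beta\Delta)\,\Delta.$$
We decompose $\Delta$. The overshoot $Y_\tau-g(\tau)$ contributes at most $a/\Lambda$. The terms of $g$ with index below $k$ contribute at most $3a/\Lambda$, and those with index above $k$ at most $2av/\Lambda$. Hence
$$\Delta=a\big(\cos u-\cos(u+v)\big)+O\big(a(1+v)/\Lambda\big).$$
By (3.3) we also have $|\Delta|\le4a(1+\sqrt v)$. Put $\kappa(v)=w_v'(0)$. Then (4.5) yields
$$w_v'(\beta\Delta)\Delta=a\kappa(v)\big(\cos u-\cos(u+v)\big)+O\big(a(a+\Lambda^{-1})(1+v)^{-2}\big).$$
Both $\kappa$ and $\kappa'(v)=\frac12w_v'''(0)$ are integrable. Replacing the Riemann sum by an integral therefore costs $O(ar_k^{-2})$, and
$$\partial_\beta U_k=a\int_0^\infty\kappa(v)\cos(u+v)\big(\cos u-\cos(u+v)\big)\,dv+O\big(a(a+\Lambda^{-1})\big).$$
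With $\hat\kappa(j)=\int_0^\infty e^{\mathrm ijv}\kappa(v)\,dv$, the integral equals
$$\tfrac12\operatorname{Re}\big[\hat\kappa(1)-\hat\kappa(0)+e^{2\mathrm iu}\big(\hat\kappa(1)-\hat\kappa(2)\big)\big].$$

Now $\kappa(v)=\int w(z)\frac zv\varphi_v(z)\,dz$, and $v\mapsto\frac zv\varphi_v(z)$ is the density of the Brownian passage time to the level $z$. Its Fourier transform at $j\ge0$ is $e^{-(1-\mathrm i)\sqrt jz}$. By (3.4), $\hat\kappa(0)=0$ and $\hat\kappa(1)=\hat\kappa(2)=2$. So the integral equals 1 for every phase $u$.

Fix $a$ and $1/\Lambda$ so small that $\partial_\beta U_k\ge a/2$. For $K_0$ large,
$$\partial_\beta\big[U(\beta;\tau,Y_\tau)-U(\beta;0,0)\big]\ge aK/2-C\ge aK/4.$$
This proves (i), with $c_0=\min(1,a\theta_+^{-3/2}/8)$.

*Step 3: proof of (ii).* By the reflection principle,
$$P\Big(\sup_{t\le T}Y_t<3d\Big)\le Cd/\sqrt T=C\Lambda^{-K}.$$
The probability that $Y$ oscillates by more than $a\Lambda^K/2$ on some $[n-1,n]\subset[0,T]$ is at most $CT\exp(-c\Lambda^{2K})\le C\Lambda^{-K}$.

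Outside these two events, $Y_n\ge2d\ge g(n)$ for some integer $n\le T$. Hence $Y_\tau\ge g(\tau)$ and $Y_{\tau-1}<g(\tau-1)$. The overshoot is then at most $a\Lambda^K/2+4a\le a\Lambda^K$, so the block is good.

*Step 4: time spent near the barrier.* Let $(\mathcal F_t)$ be the filtration of $Y$. For $r\ge1$ and $t_0\ge0$ we claim that
$$E\Big[\int_{t_0\wedge\tau}^\tau1_{\{|Y_t-g(t)|\le r\}}\,dt\ \Big|\ \mathcal F_{t_0}\Big]\le Cr^2.\tag{4.7}$$
Let $S$ be the first time from $t_0$ on at which $|Y-g|\le r$, and let $S'=\lceil S+r^2\rceil\le S+2r^2$. By (3.3), $g(S')-Y_S\le3r$. Given $\mathcal F_S$, the increment $Y_{S'}-Y_S$ is centered Gaussian with variance at least $\theta_-r^2$. Hence $\tau\le S'$ with conditional probability at least $c$. If this fails, repeat the argument from $S'$. Each trial contributes at most $2r^2$ to the integral, which proves (4.7).

Evaluate $D_k$ at $(t,Y_t)$ and put
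$$Q_t=\sum_kr_k^{-2}(1+D_k)^{-3},\qquad\Gamma=\int_0^\tau Q_t\,dt.$$
Since $(1+D_k)^{-3}\le C\sum_{j\ge0}8^{-j}1_{\{D_k\le2^j\}}$, (4.7) gives $E[\int_{t_0\wedge\tau}^\tau Q_t\,dt\mid\mathcal F_{t_0}]\le CK$. Write $\Gamma^j$ as $j!$ times an integral over ordered times and condition successively. We obtain
$$E\Gamma^j\le j!\,(CK)^j,\qquad j\ge1.\tag{4.8}$$

Moreover, along the path,
$$(\partial_yU)^2+|\partial_y^2U|\le CQ_t.\tag{4.9}$$
For the second derivative this follows directly from (4.6). For the first, put $\delta=|Y_t-g(t)|$ and $\alpha_k=r_k^{-1}(1+D_k)^{-2}\asymp\min(r_k/\delta^2,1/r_k)$. The $r_k$ are geometric, so $\sum_k\alpha_k\le C\max_k\alpha_k$. By (4.6), $(\partial_yU)^2\le C\sum_k\alpha_k^2\le CQ_t$.

*Step 5: proof of (iii).* Between consecutive integers, $U$ solves $\partial_tU+\frac1{2\beta^2}\partial_y^2U=0$. Just after an integer $n$, the sum defining $U_k$ loses a term proportional to $w(\beta(y-g(n))/r_k)$. Along the path this term vanishes for $n<\tau$, because $Y_n<g(n)$ and $w$ is supported in $(1,2)$.

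We may therefore apply Itô's formula on each unit interval and add the results. With $\beta=\tilde f(0)^{-1/2}$,
$$\psi_i(f(t_i))=-\frac1K\int_0^\tau\partial_yU\,dY_t-\frac1{2K}\int_0^\tau\big(\tilde f(t)-\tilde f(0)\big)\,\partial_y^2U\,dt=:\xi_i+\zeta_i.$$
By (4.9), the martingale defining $\xi_i$ has quadratic variation at most $C\Gamma/K^2$, and $|\zeta_i|\le C\omega_i\Gamma/K$. The Burkholder–Davis–Gundy inequality and (4.8) give (iii). ∎

• *The error on one window.* Put $\langle x,y\rangle_J=L_J^{-1}\sum_{i\in J}x_iy_i$, with norm $\|\cdot\|_J$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$, identified with their values at the $t_i$, $i\in J$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$.

By Markov's inequality for derivatives, any $P\in\mathcal P$ satisfies $|P|\ge\frac12\sup_J|P|$ on a subinterval of length $c|J|$. For $L_0$ large, this subinterval contains a fixed proportion of the $t_i$. Thus
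$$\sup_J|P|\le C_1\|P\|_J,\qquad P\in\mathcal P.\tag{4.10}$$

Set $\eta_0=c_0/\big(2(c_0+C_0)C_1^2\big)$ and $F(P)=\Pi\big((\psi_i(P(t_i)))_{i\in J}\big)$. On a good window, Lemma 2(i) and (4.10) give, for $P,\tilde P\in\mathcal P$,
$$\langle F(P)-F(\tilde P),P-\tilde P\rangle_J\ge\big(c_0-(c_0+C_0)\eta_0C_1^2\big)\|P-\tilde P\|_J^2=\frac{c_0}2\|P-\tilde P\|_J^2.$$
The map $F$ is the gradient of $P\mapsto L_J^{-1}\sum_{i\in J}\int_0^{P(t_i)}\psi_i$, which is therefore strongly convex. So $F$ has a unique zero $\hat P$, which is the solution of (3.6). Moreover,
$$\|\hat P-P\|_J\le(2/c_0)\|F(P)\|_J\qquad\text{for every }P\in\mathcal P.$$

For an interval $I$, let $\mathcal A_l(I)$ be the error of best uniform approximation of $f$ on $I$ by polynomials of degree at most $l$. Take for $P$ the best approximation of degree at most $\ell$ on $J$. By Lemma 2,
$$\|F(P)\|_J\le C_0\mathcal A_\ell(J)+\|\Pi\xi\|_J+\|\Pi\zeta\|_J.$$
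By (4.10), the elements of an orthonormal basis of $\mathcal P$ are bounded by $C_1$. The Marcinkiewicz–Zygmund and Minkowski inequalities then give
$$\big\|\,\|\Pi\xi\|_J\big\|_{(\gamma)}\le C_\gamma(KL)^{-1/2},\qquad\big\|\,\|\Pi\zeta\|_J\big\|_{(\gamma)}\le\frac{C_\gamma}{L_J}\sum_{i\in J}\omega_i.$$

It remains to treat the windows that are not good; there are none when $\psi_i(\theta)=\theta-Y_1^2$. We now fix $K_0$ large. By Lemma 2(ii) and independence, a window fails to be good with probability at most
$$2^{L_J}(C\Lambda^{-K})^{\eta_0L_J}\le e^{-cKL}\le C_\gamma(KL)^{-\gamma/2}.$$
On this event the error is at most $\theta_+$. Altogether,
$$\Big\|\sup_J|\hat f-f|\Big\|_{(\gamma)}\le C_\gamma\Big(\mathcal A_\ell(J)+\frac1{L_J}\sum_{i\in J}\omega_i+(KL)^{-1/2}\Big).$$

• *Summing over the windows.* Put $h=L/m$, so that $|J|\asymp h$. By the inequalities of Minkowski and Jensen,
$$\big\|\,\|\hat f-f\|_p\big\|_{(\gamma)}\le C_\gamma\Big[\Big(h\sum_J\mathcal A_\ell(J)^p\Big)^{1/p}+\Big(\frac1m\sum_i\omega_i^p\Big)^{1/p}+(KL)^{-1/2}\Big].\tag{4.11}$$
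We use the following estimate, proved in the appendix.

**Lemma 3.** *Let $[0,1]$ be partitioned into intervals $I$ of length comparable to $h$, each containing an interval $I'$ of length at most $\delta$. For $f\in V$ and $0\le l\le\ell$,*
$$\Big(h\sum_I\mathcal A_l(I')^p\Big)^{1/p}\le C\sum_{j\ge0}2^{-js}\min(1,2^j\delta)^{l+1}\max(1,2^jh)^{1/q}.$$

Apply it first to the windows, with $l=\ell$ and $\delta\asymp h$. Since $1/q<s<\ell+1$, the first term of (4.11) is at most $Ch^s$.

Apply it next to the blocks, with $l=0$, with $1/m$ in place of $h$, and with $\delta=T/N$. By (3.5), $\delta\le1/(mT)$. Put $\alpha=s/(2s+1)$ and $\epsilon=\min(1,(s-1/q)/2)$. We use
$$\min(1,2^j\delta)\le T^{-1}(2^j/m)^\alpha\quad(2^j\le m),\qquad\min(1,2^j\delta)\le T^{-\epsilon}(2^j/m)^\epsilon\quad(2^j>m).$$
The second term of (4.11) is then at most $CT^{-\epsilon}m^{-\alpha}\le C(mK)^{-\alpha}$.

Finally, the choice of $L$ gives $(KL)^{-1/2}\le(mK)^{-\alpha}$ and $h^s\le C\big((mK)^{-\alpha}+m^{-s}\big)$. With (3.5), this proves (4.4). ∎

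### 4.4. Proof of Theorem 2

• *Localization.* For an integer $R$, consider the bounds
$$R^{-1}\le\sigma_t\le R,\qquad|\sigma_t-\sigma_{t'}|\le R|t-t'|^{1/R}\ \ (t'\le t),\qquad\int_0^tb_u^2\,du\le R.$$
Stop at the infimum of the times at which one of them fails, or at time 1. After that time, freeze $\sigma$ and set $b=0$. On the event $\sigma_0\notin[R^{-1},R]$, use $\sigma\equiv1$ and $b\equiv0$.

Almost surely, the modified process coincides with $X$ on $[0,1]$ for all large $R$. We may thus assume that the bounds hold on $[0,\infty)$. Then $\tau<\infty$ a.s., because $G$ is bounded. After an equivalent change of measure we may also assume $b=0$. Constants now depend on $R$.

• *Approaching the curve.* Put $a_k=k^{-1/3}$, $r_k=2^{-k^2}$ and $\delta_k=k^6r_k^2$. Let $G_{k-1}$ be $c_*$ plus the first $k-1$ terms of the series defining $G$. It is $2/r_{k-1}$-Lipschitz. So for $|t-t'|\le\delta_k$,
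$$G(t)=G_{k-1}(t')+a_kr_k\cos(t/r_k^2)+O(k^64^{-k}r_k).\tag{4.12}$$

Let $S_k=\inf\{t:G(t)-X_t\le kr_k\}$, so that $S_k\le S_{k+1}\le\tau$. We only consider $k$ so large that $kr_k<G(0)-x_0$; then $X_{S_k}=G(S_k)-kr_k$. Write $P_k$ and $E_k$ for probability and expectation given $\mathcal F_{S_k}$.

If $\tau>S_k+\delta_k$, then by (4.12) the process $X-X_{S_k}$ stays below $(k+C)r_k$ on $[S_k,S_k+\delta_k]$. The Dambis–Dubins–Schwarz theorem and the reflection principle give
$$P_k(\tau>S_k+\delta_k)\le Ckr_k/\sqrt{\delta_k}=Ck^{-2}.\tag{4.13}$$

• *The phase at scale $k$.* Put $u_k=\tau/r_k^2$ and $\tau'=\tau\wedge(S_k+\delta_k)$. For $j=1,2$, let $z_j=(1-\mathrm i)\sqrt j/\sigma_{S_k}$ and
$$\mathcal E_t=\exp\Big(z_j\,\frac{X_t-G_{k-1}(S_k)}{r_k}+\frac{\mathrm ijt}{r_k^2}\Big),\qquad S_k\le t\le\tau'.$$
On this interval $X_t\le G(t)$. So (4.12) gives $|\mathcal E_t|\le C$, and also $|\mathcal E_{S_k}|\le Ce^{-k/R}$.

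By Itô's formula, $\mathcal E$ has drift $\mathrm ijr_k^{-2}(1-\sigma_t^2/\sigma_{S_k}^2)\mathcal E_t$. Its integral over $[S_k,\tau']$ is $O(k^6\delta_k^{1/R})$. Hence $E_k\mathcal E_{\tau'}=O(k^{-2})$. Using $X_\tau=G(\tau)$, (4.12) and (4.13), we obtain
$$E_k\exp(\mathrm iju_k+z_ja_k\cos u_k)=O(k^{-2}),\qquad j=1,2.$$
For $j=2$ this gives $E_ke^{2\mathrm iu_k}=O(a_k)$. For $j=1$, expanding the exponential gives
$$E_ke^{\mathrm iu_k}+\tfrac12z_1a_k\big(1+E_ke^{2\mathrm iu_k}\big)=O(a_k^2).$$
Taking imaginary parts,
$$E_k\sin u_k=\frac{a_k}{2\sigma_{S_k}}+O(a_k^2).\tag{4.14}$$

• *Summing over the scales.* The variable $\xi_k=\sin(S_{k+1}/r_k^2)$ is $\mathcal F_{S_{k+1}}$-measurable. Since $\delta_{k+1}/r_k^2=O(k^{-2})$, inequality (4.13) at rank $k+1$ shows that $E_k|\xi_k-\sin u_k|=O(k^{-2})$. Consequently (4.14) also holds for $E_k\xi_k$, and $\sum_k|\xi_k-\sin u_k|<\infty$ a.s.

The variables $\xi_k-E_k\xi_k$ are bounded martingale differences. By Azuma's inequality and the Borel–Cantelli lemma, their $n$th partial sum is a.s. $o(n^{2/3})$. By (4.13) and the same lemma, $S_k\to\tau$ a.s., so $\sigma_{S_k}\to\sigma_\tau$.

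Finally, $\sum_{k\le n}a_k\sim\frac32n^{2/3}$ and $\sum_{k\le n}a_k^2=O(n^{1/3})$. Hence, almost surely,
$$\sum_{k\le n}\sin u_k=\frac{3}{4\sigma_\tau}\,n^{2/3}+o(n^{2/3}).\qquad∎$$

## Appendix A

### A.1. Proof of Lemma 1

By scaling we may take $v=1$. Write $Z=B_1$, where $B$ is a Brownian motion independent of $Y$. Let $\rho_t$ be the density of $Y+B_t$, and let $u_t=u*\varphi_{1-t}$. For $0<t<1$,
$$E[u(Y')(Z^2-1)]=\int u\,\rho_1''=\int u_t\,\rho_t''=-\int u_t'\,\rho_t'.$$
Integrate over $t\in(0,1)$ and apply the Cauchy–Schwarz inequality:
$$\big(E[u(Y')(Z^2-1)]\big)^2\le\Big(\int_0^1\!\!\int(u_t')^2\rho_t\,dx\,dt\Big)\Big(\int_0^1\!\!\int\frac{(\rho_t')^2}{\rho_t}\,dx\,dt\Big).$$

By Itô's formula, $u(Y')-u_0(Y)=\int_0^1u_t'(Y+B_t)\,dB_t$. The first factor therefore equals $E\operatorname{Var}(u(Y')\mid Y)$.

For $Y$ of finite variance and $t>0$, de Bruijn's identity states that $\frac d{dt}H(\rho_t)=\frac12\int(\rho_t')^2/\rho_t$ (Stam, 1959; Barron, 1986). Convolution increases entropy, so $H(\rho_t)\ge H(Y)$. The second factor is thus at most $2(H(Y')-H(Y))$. ∎

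### A.2. Proof of Lemma 3

There are $O(1/h)$ intervals and $p\le q$. So it suffices to prove the bound with $q$ in place of $p$, with the usual convention for $q=\infty$.

Expand $f=\sum_jf_j$, $f_j=\sum_kc_{jk}\Psi_{jk}$, in a sufficiently regular wavelet basis of the interval (Cohen, Daubechies and Vial, 1993). We normalize the basis in $L^\infty$ and include the scaling functions in the coarsest level. At level $j$ the supports have length $O(2^{-j})$ and bounded overlap, and $\|\Psi_{jk}^{(l+1)}\|_\infty\le C2^{j(l+1)}$. For $f\in V$,
$$\Big(2^{-j}\sum_k|c_{jk}|^q\Big)^{1/q}\le C2^{-js}.$$

Approximate $f_j$ on $I'$ either by zero or by a Taylor polynomial of degree $l$. The error is at most
$$C\min(1,2^j\delta)^{l+1}\max\{|c_{jk}|:\operatorname{supp}\Psi_{jk}\cap I\ne\emptyset\}.$$
Each support meets at most $C\max(1,2^{-j}/h)$ intervals $I$. The contribution of $f_j$ is therefore at most
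$$C\min(1,2^j\delta)^{l+1}\Big(\max(h,2^{-j})\sum_k|c_{jk}|^q\Big)^{1/q}\le C\,2^{-js}\min(1,2^j\delta)^{l+1}\max(1,2^jh)^{1/q}.$$
The series $\sum_jf_j$ converges uniformly because $s>1/q$, and the approximation error is a seminorm. Summing over $j$ proves the lemma. ∎
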